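# Calibration and Elicitability: A Short Proof via One Open Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noarov and Roth showed that a continuous, strictly locally non-constant property of distributions with bounded densities is sensible for calibration exactly when it is elicitable, identifiable, or has convex level sets. Their argument relies on the elicitation theorem of Steinwart, Pasin, Williamson and Zhang. We give a short proof of the whole equivalence that does not use that theorem. Beyond elementary analysis, it needs only Hahn–Banach separation and the duality of $L^1$ and $L^\infty$.

The main observation is that the cones below and above a level of the property have an open difference in $L^1$, even when neither cone has an interior point. The proof also shows that local non-constancy is needed only for identifiability.

## 1 Introduction

Let $(x,y)$ be a random example with features $x$ and a real label $y$, and let $\Gamma$ be a statistic of label distributions, such as the mean or a quantile. A predictor $f$ is *$\Gamma$-calibrated* if, for each prediction $\gamma$,
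$$\Gamma\big(\text{law of } y \text{ given } f(x)=\gamma\big)=\gamma .$$
For some statistics, even the truth fails this test. If $y$ is a non-constant function of $x$, then the correct variance prediction is always $0$, while the pooled labels have positive variance (Jung et al., 2021).

Noarov and Roth (2023) call $\Gamma$ *sensible for calibration* if the true predictor always passes. Their main theorem (Theorem 4 of the arXiv version) identifies sensibility with three classical conditions: convex level sets, elicitability and identifiability.

**Motivation.** The known proof has two parts. Noarov and Roth relate sensibility to convex level sets, with three cases that use finite sums, Jensen's inequality and Bochner integration. For the other equivalences they cite Steinwart et al. (2014), where most of the work lies. As developed in Steinwart (2015), that argument has four steps:

1. Pass to an auxiliary norm, in which the set of densities has relative interior points, and separate at each level.
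2. Show that the separating functionals are continuous in the original norm.
3. Show that they depend measurably on the level.
4. Integrate them over the levels to obtain a scoring function.

We ask how much of this the characterization requires.

### 1.1 Results

We prove the full characterization (Theorem 4) with three simplifications.

1. **Separation in the original norm.** A one-line identity shows that the difference of the two cones to be separated is open in $L^1$. One application of Hahn–Banach then replaces steps 1 and 2 (Lemma 2).
2. **A sum in place of an integral.** Strict consistency needs only a dense set of levels. Summing over rational levels replaces step 4 and makes step 3 unnecessary (Theorem 1).
3. **Calibration from the score.** We deduce sensibility from elicitability by averaging a scalar inequality. This needs no cases and no vector-valued integration (Theorem 3).

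As a by-product, sensibility, elicitability and convex level sets are equivalent for *every* continuous property on these spaces. Steinwart et al. also describe all locally Lipschitz order-sensitive scores. That description is not part of the Noarov–Roth theorem, and we do not reprove it.

### 1.2 Additional related work

**Calibration.** Multicalibration is due to Hébert-Johnson et al. (2018). The two-point construction in Theorem 3 is Noarov and Roth's. The averaging half of that theorem is Osband's (1985) argument for convex level sets, applied to general mixtures. Gneiting and Resin (2023) argue in the same way with identification functions.

**Property elicitation.** Lambert, Pennock and Shoham (2008) characterized elicitability by convex level sets for finitely many outcomes. The plan of building a score from one hyperplane per level comes from them and from Steinwart et al. (2014). Related representations appear in decision theory (Dekel, 1986; Conlon, 1995) and for risk measures (Weber, 2006).

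Lemma 1 is known; see Steinwart (2015, Lemma 5.2). That paper also uses the splitting $h=h^+-h^-$, for step 2 above. Here the splitting is used *before* separating, which removes the need for a second norm. Mixtures of threshold scores are likewise known (Schervish, 1989; Ehm et al., 2016). We choose a discrete mixing measure so that no measurability question arises.

## 2 Preliminaries

### 2.1 Distributional properties

Fix a label space $\mathcal Y\subseteq\mathbb R$ with a $\sigma$-finite reference measure $\mu$, for instance Lebesgue or counting measure. We identify distributions with their $\mu$-densities, so the total variation topology is the $L^1(\mu)$ topology.

Let $\mathcal P_0$ be the set of essentially bounded probability densities. Let $\mathcal P_{>0}$ consist of those that are also bounded below by a positive constant, which may depend on the density. Both sets are convex.

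**Throughout, $\mathcal P\in\{\mathcal P_0,\mathcal P_{>0}\}$ is nonempty and the property $\Gamma:\mathcal P\to\mathbb R$ is continuous.**

**Definition 1 (Non-Constancy).** A real number is *extreme* if it is an attained minimum or maximum of $\Gamma$. A *plateau* is a nonempty open subset of $\mathcal P$ on which $\Gamma$ equals a single non-extreme value. We call $\Gamma$ *strictly locally non-constant* if every neighborhood of every $P\in\mathcal P$ contains distributions $P',P''$ with $\Gamma(P')<\Gamma(P)<\Gamma(P'')$.

There are at most two extreme numbers. A strictly locally non-constant property has neither extreme values nor plateaus.

### 2.2 Elicitation and identification

For a function $g$ on $\mathcal Y$, write $g(P)=\int gP\,d\mu$, and similarly $S(\gamma,P)$ and $V(\gamma,P)$. As usual, the functions $S(\gamma,\cdot)$ and $V(\gamma,\cdot)$ below must be integrable under each $P\in\mathcal P$.

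**Definition 2 (CxLS, Elicitability, Identifiability).** The property $\Gamma$

- has *convex level sets* (CxLS) if $\{P:\Gamma(P)=\gamma\}$ is convex for every $\gamma$;
- is *elicitable* if some $S:\mathbb R\times\mathcal Y\to\mathbb R$ makes $\Gamma(P)$ the unique minimizer of $S(\cdot,P)$ for every $P\in\mathcal P$;
- is *identifiable at $\gamma$* if some $V(\gamma,\cdot):\mathcal Y\to\mathbb R$ satisfies $V(\gamma,P)=0\iff\Gamma(P)=\gamma$ for every $P\in\mathcal P$;
- is *identifiable* if it is identifiable at every $\gamma\in\mathbb R$.

We use two textbook facts.

**Fact 1 (Rudin, 1991, Theorem 3.4(a)).** If $U$ is a nonempty open convex subset of a real normed space and $0\notin U$, then some continuous linear functional is strictly positive on $U$.

**Fact 2 (Rudin, 1987, Theorem 6.16).** For $\sigma$-finite $\mu$, every continuous linear functional on $L^1(\mu)$ has the form $h\mapsto\int vh\,d\mu$ with $v$ bounded and measurable.

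### 2.3 Calibration for property predictors

Let $\mathcal X$ be a feature space with at least two points. A dataset distribution $D$ on $\mathcal X\times\mathcal Y$ is *$\mathcal P$-compatible* if its conditional label distributions $Y_x$ all lie in $\mathcal P$. It is *2-point* if its feature marginal is supported on exactly two points. Its *true predictor* is $f(x)=\Gamma(Y_x)$, which we take to be measurable so that we can condition on it.

Let $\nu_\gamma$ be the conditional law of $x$ given $f(x)=\gamma$. We use only that it is a probability measure concentrated on $\{f=\gamma\}$, so elementary and regular conditional laws are both allowed. The label distribution given $f(x)=\gamma$ is the mixture $Y_{f,\gamma}$ of the $Y_x$ under $\nu_\gamma$. For every $g$ integrable under this mixture,
$$g(Y_{f,\gamma})=\int g(Y_x)\,d\nu_\gamma(x). \tag{1}$$

**Definition 3 (Sensibility for Calibration).** The property $\Gamma$ is *sensible for calibration* over a family $\mathcal D$ of $\mathcal P$-compatible dataset distributions if, for each $D\in\mathcal D$, the true predictor satisfies $\Gamma(Y_{f,\gamma})=\gamma$ whenever the left side is defined.

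Appendix A treats mixtures that fall outside the domain of $\Gamma$, and a weaker reading of local non-constancy.

## 3 Convex level sets, elicitability and identifiability

We first record that mixing two distributions cannot move $\Gamma$ outside the interval between their values.

**Lemma 1 (Betweenness).** *Suppose $\{\Gamma=\gamma\}$ is convex for every non-extreme $\gamma$. If $R$ lies on the segment between $P,Q\in\mathcal P$, then*
$$\min\{\Gamma(P),\Gamma(Q)\}\le\Gamma(R)\le\max\{\Gamma(P),\Gamma(Q)\}.$$
*In particular, $\Gamma$ has CxLS.*

*Proof.* Otherwise some $\gamma$ has $\Gamma(R)$ strictly on one side and both $\Gamma(P)$ and $\Gamma(Q)$ strictly on the other. This $\gamma$ is non-extreme. By the intermediate value theorem, $\Gamma$ takes the value $\gamma$ on each of the segments $[P,R]$ and $[R,Q]$. Since $R$ lies between these two points, $\Gamma(R)=\gamma$, a contradiction. ∎

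The next lemma is the heart of the proof. It says that strict sublevel sets are cut out by half-spaces.

**Lemma 2 (Separation).** *Suppose $\Gamma$ has CxLS and $\gamma\in\mathbb R$ is non-extreme. Then there is a measurable $v_\gamma:\mathcal Y\to[-1,1]$ such that, for all $P\in\mathcal P$,*
$$\Gamma(P)<\gamma\iff v_\gamma(P)>0,\qquad\text{and}\qquad \Gamma(P)>\gamma\implies v_\gamma(P)<0 .$$

*Proof.* If $\Gamma<\gamma$ everywhere, take $v_\gamma=1$. If $\Gamma>\gamma$ everywhere, take $v_\gamma=-1$. Otherwise $\Gamma$ takes values on both sides of $\gamma$, because $\gamma$ is non-extreme.

**Two cones.** Let $E=L^1(\mu)\cap L^\infty(\mu)$, with the $L^1$ norm, and let $K=\{tP:t>0,\ P\in\mathcal P\}\subseteq E$. For either choice of $\mathcal P$, adding a nonnegative element of $E$ to an element of $K$ gives an element of $K$.

Extend $\Gamma$ continuously to $K$ by $\Gamma(k)=\Gamma(k/\|k\|_1)$. By Lemma 1, $\Gamma(k+k')$ lies between $\Gamma(k)$ and $\Gamma(k')$. Hence the disjoint nonempty sets
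$$A=\{k\in K:\Gamma(k)<\gamma\},\qquad B=\{k\in K:\Gamma(k)\ge\gamma\}\cup\{0\}$$
are closed under addition and positive scaling. So $A-B=\{a-b:a\in A,\ b\in B\}$ is convex and does not contain $0$.

**Their difference is open.** Fix $a\in A$ and $b\in B$. Choose $c\in K$ with $\Gamma(c)>\gamma$, and scale it down until $\Gamma(a+c)<\gamma$. Split $h\in E$ into its positive and negative parts, $h=h^+-h^-$. Both $a+c+h^+$ and $c+h^-$ lie in $K$. If $\|h\|_1$ is small enough, continuity puts the first in $A$ and the second in $B$. Then
$$a-b+h=(a+c+h^+)-(b+c+h^-)\in A-B .$$

**Separating.** Fact 1 gives a continuous linear functional on $E$ that is strictly positive on $A-B$. Since $E$ is dense in $L^1(\mu)$, Fact 2 represents it by a bounded function $v$, which we rescale so that $|v|\le1$. Thus
$$v(a)>v(b)\qquad\text{for all } a\in A,\ b\in B.$$
Taking $b=0$ shows that $v>0$ on $A$. Scaling $a$ toward $0$ shows that $v\le0$ on $B$. This proves the equivalence.

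Finally, let $\Gamma(P)>\gamma$ and $a\in A$. For small $\varepsilon>0$ we have $P+\varepsilon a\in B$, so $v(P)\le-\varepsilon v(a)<0$. Take $v_\gamma=v$. ∎

Countably many of these functions suffice to build a score.

**Theorem 1 (CxLS $\Rightarrow$ Elicitable).** *If $\Gamma$ has CxLS, then it is elicited by a bounded, jointly measurable scoring function.*

*Proof.* List the non-extreme rationals as $q_1,q_2,\dots$; they are dense in $\mathbb R$. Define
$$S(\gamma,y)=\sum_{n\ge1}2^{-n}\,\mathbf 1[q_n\le\gamma]\,v_{q_n}(y).$$
The series converges uniformly, so $S$ is jointly measurable and $|S|\le1$. For $s<t$ and $P\in\mathcal P$,
$$S(t,P)-S(s,P)=\sum_{n:\ s<q_n\le t}2^{-n}\,v_{q_n}(P).$$
By density, some $q_n$ lies strictly between $s$ and $t$. We now read off the signs from Lemma 2. If $\Gamma(P)\le s$, every term is positive. If $t\le\Gamma(P)$, no term is positive, and those with $q_n<t$ are negative.

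So $S(\cdot,P)$ is strictly decreasing on $(-\infty,\Gamma(P)]$ and strictly increasing on $[\Gamma(P),\infty)$. Its unique minimizer is $\Gamma(P)$. ∎

The same functions identify $\Gamma$. This is the only place where non-constancy enters.

**Theorem 2 (CxLS $\Leftrightarrow$ Identifiable).** *Suppose $\Gamma$ has no plateau. Then $\Gamma$ has CxLS if and only if it is identifiable at every non-extreme $\gamma\in\mathbb R$.*

*Proof.* If $\Gamma$ is identifiable at $\gamma$, then $\{\Gamma=\gamma\}$ is the zero set of an affine map on $\mathcal P$, and so is convex. Lemma 1 gives the "if" direction.

Conversely, assume CxLS and set $V(\gamma,\cdot)=v_\gamma$. By Lemma 2, we need only exclude a $P$ with $\Gamma(P)=\gamma$ and $v_\gamma(P)<0$. Suppose there is one. Since $\gamma$ is non-extreme, some $Q$ has $\Gamma(Q)<\gamma$.

Apply Lemma 2 to $-\Gamma$ at level $-\gamma$. This gives a bounded $w$ such that $\Gamma(R)>\gamma\iff w(R)>0$ for all $R\in\mathcal P$, with $w(P)\le0$ and $w(Q)<0$. The open set
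$$\{R\in\mathcal P:\ v_\gamma(R)<0,\ w(R)<0\}$$
contains $(1-\varepsilon)P+\varepsilon Q$ for small $\varepsilon>0$. On this set $\Gamma$ is neither below nor above $\gamma$. It is therefore a plateau, a contradiction. ∎

## 4 Sensibility for calibration

Two short implications close the cycle.

**Theorem 3 (Elicitable $\Rightarrow$ Sensible $\Rightarrow$ CxLS).** *Let $\mathcal D$ be a family of $\mathcal P$-compatible dataset distributions containing every $\mathcal P$-compatible 2-point one. If $\Gamma$ is elicitable, then it is sensible for calibration over $\mathcal D$. If it is sensible for calibration over $\mathcal D$, then it has CxLS.*

*Proof.* Let $S$ elicit $\Gamma$, let $f$ be the true predictor of some $D\in\mathcal D$, and suppose $Y_{f,\gamma}\in\mathcal P$. We have $\Gamma(Y_x)=\gamma$ for $\nu_\gamma$-almost every $x$. So for each $t\ne\gamma$, equation (1) gives
$$S(t,Y_{f,\gamma})-S(\gamma,Y_{f,\gamma})=\int\big(S(t,Y_x)-S(\gamma,Y_x)\big)\,d\nu_\gamma(x)>0 .$$
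Hence $\Gamma(Y_{f,\gamma})=\gamma$.

For the second claim, let $\Gamma(P)=\Gamma(Q)=\gamma$ and $0<\lambda<1$. Give two feature vectors the probabilities $\lambda$ and $1-\lambda$ and the label distributions $P$ and $Q$. The true predictor equals $\gamma$ at both, so $Y_{f,\gamma}=\lambda P+(1-\lambda)Q\in\mathcal P$. By sensibility, this mixture has property value $\gamma$. ∎

**Theorem 4 (Sensible $\Leftrightarrow$ CxLS $\Leftrightarrow$ Elicitable $\Leftrightarrow$ Identifiable).** *Let $\mathcal P\in\{\mathcal P_0,\mathcal P_{>0}\}$, let $\Gamma:\mathcal P\to\mathbb R$ be continuous, and let $\mathcal D$ be as in Theorem 3. The following are equivalent:*

1. *$\Gamma$ is sensible for calibration over $\mathcal D$.*
2. *$\Gamma$ has convex level sets.*
3. *$\Gamma$ is elicitable.*

*If $\Gamma$ has no plateau, these conditions are also equivalent to identifiability at every non-extreme $\gamma$. In particular, if $\Gamma$ is strictly locally non-constant, they are equivalent to identifiability.*

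*Proof.* Theorem 1 gives $2\Rightarrow3$, and Theorem 3 gives $3\Rightarrow1\Rightarrow2$. The remaining claims follow from Theorem 2, since a strictly locally non-constant property has no plateaus and no extreme values. ∎

Noarov and Roth state their theorem for strictly locally non-constant $\Gamma$ and for *$\mathcal P$-regular* datasets, meaning compatible ones that satisfy a measurability condition on $x\mapsto Y_x$. Their theorem is therefore contained in Theorem 4.

## A Two points of interpretation

The proof does not use this appendix. Its purpose is to show that our conventions lose nothing from the original statement.

**Mixtures outside $\mathcal P$.** An infinite mixture of bounded densities can be unbounded, in which case $\Gamma(Y_{f,\gamma})$ is undefined. Under CxLS, continuity still forces the value $\gamma$.

Indeed, take non-extreme $s<\gamma<t$. Lemma 2 and (1) give $v_s(Y_{f,\gamma})<0<v_t(Y_{f,\gamma})$. The same inequalities hold for all $P\in\mathcal P$ close enough to $Y_{f,\gamma}$ in total variation, and they imply $s\le\Gamma(P)<t$. The mixture has a $\mu$-density, and $\mathcal P$ is dense among all probability densities. So every continuous extension of $\Gamma$ to $Y_{f,\gamma}$ takes the value $\gamma$ there.

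**Non-constancy on the interior.** Noarov and Roth impose strict local non-constancy at the points of the "interior" of $\mathcal P$. In the metric topology of $\mathcal P$ this means every point, as in Definition 1.

One could instead impose it only on a dense subset, such as the relative interior of a finite simplex. This still excludes plateaus. Theorem 4 then gives all the equivalences, with identification at the non-extreme values. Steinwart (2015) likewise restricts identification to interior values of the range.

Under this weaker reading the restriction cannot be removed. On the simplex of distributions $P=(p_1,p_2,p_3)$, put
$$d=p_1-p_2,\qquad \Gamma(P)=\tfrac12\Big(d+\sqrt{d^2+4p_3}\Big)\ge0 .$$
This property is continuous. It is strictly increasing in $p_3$ for fixed $d$, so it is strictly locally non-constant at every relative interior point. Its level sets are convex: the level set at $\gamma>0$ is $\{\gamma^2-\gamma d-p_3=0\}$, and the level set at $0$ is $\{p_3=0,\ d\le0\}$.

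However, any function with zero mean under both $(0,1,0)$ and $(\frac12,\frac12,0)$ also has zero mean under $(1,0,0)$. The property equals $0$ at the first two distributions and $1$ at the third. So $\Gamma$ is not identifiable at its minimum.
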